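\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title{Near-optimal oracle complexity for nonconvex minEmax problems,\\ and a threshold at order four in Wasserstein\\ robust optimization with continuous data}
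\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many inner maximizations are needed to find an $(\epsilon,\epsilon)$-Goldstein stationary point of a minimization--expectation--maximization (minEmax) problem. The integrand has a bounded, Lipschitz gradient in the outer variable, and it need not be convex or concave. We give a variance-reduced method that uses only gradients at inner solutions whose values are $O(\epsilon^2)$-optimal on average. We also prove lower bounds for randomized algorithms that see an entire inner problem at each call. Without further structure, the dimension-free complexity is $\Theta(\epsilon^{-4})$, even if the inner set has two points. For Wasserstein distributionally robust optimization with transport cost $\|z-a\|_p^p$, suppose that the features are bounded and have a density of bounded variation given the label, that the loss gradient is Lipschitz in the features, and that the dual multiplier stays away from zero. The complexity is then $\epsilon^{-3}$ up to logarithmic factors for $1<p\le4$, which is the rate for smooth problems with no adversary. It is $\Theta(\epsilon^{-4+4/p})$ for $4<p<\infty$, and $\Theta(\epsilon^{-4})$ for $p=1$ and $p=\infty$. For $1<p\le2$, one further step gives a Clarke subgradient of size $O(\epsilon)$ at the output itself.
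\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the constrained minEmax problem
\begin{equation}\label{eq:P}
\min_{y\in\RR^{m_1}}\ \bigl\{g(y):=\mathbb I_{\cY}(y)+f(y)\bigr\},\qquad
f(y):=\EE_{x\sim\PP}[\Phi(y;x)],\quad
\Phi(y;x):=\max_{z\in\cZ}\Psi(y,z;x).\tag{P}
\end{equation}
The indicator $\mathbb I_\cY$ is zero on $\cY$ and $+\infty$ elsewhere. The data distribution $\PP$ is available through independent samples. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
$\mathrm{(i)}$ The set $\cY\subseteq\RR^{m_1}$ is compact and convex, and $\cZ\subseteq\RR^{m_2}$ is compact. Both are nonempty.

$\mathrm{(ii)}$ The maps $\Psi$ and $\nabla_y\Psi$ are continuous in $(y,z)$ and measurable in $x$. For all $z$ and $x$, the gradient $\nabla_y\Psi(\cdot,z;x)$ has norm at most $1$ and is $1$-Lipschitz on $\cY$.

$\mathrm{(iii)}$ The function $f$ is finite on $\cY$, and $\max_\cY f-\min_\cY f\le\Delta$ for a known $\Delta\ge1$.
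\end{assumption}

Other constants in (ii) reduce to these by rescaling $y$ and $\Psi$.

\citet{liu2025} named this problem class and treated it by log-mean-exp (LME) smoothing. Their method finds an $(O(\epsilon),O(\epsilon))$-Goldstein stationary point from $\widetilde O(\epsilon^{-6})$ data samples, and it estimates a smoothed gradient for each sample. Since $f$ is weakly convex, the stochastic subgradient method does better: it needs $O(\epsilon^{-4})$ inner maximizations \citep{davis2019}. For a smooth problem with no inner maximum, the optimal rate is $\epsilon^{-3}$ \citep{fang2018,arjevani2023}. We ask when the inner maximum forces the extra factor $1/\epsilon$, and whether smoothing can remove it.

Two features of \citet{liu2025} point to the answer. First, they stress that $\PP$ need not be empirical. Second, their Example~1 shows that an inner solution with a nearly optimal value can give a badly wrong outer gradient. That example concerns one inner problem. In \eqref{eq:P} there is a whole distribution of inner problems, and near-ties between distant maximizers may be rare. We therefore measure the \emph{mean-square} gradient error caused by a given \emph{mean} value error. This modulus controls the complexity of \eqref{eq:P}, and for Wasserstein models it can be bounded without any concavity.

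\subsection{Applications}\label{sec:app}

In both applications a data point is $x=(a,b)$. The adversary may move the feature vector $a\in\RR^{m_2}$. It may not move the label $b$, which lies in an arbitrary measurable space.

\subsubsection{WDRO}

Wasserstein distributionally robust optimization (WDRO) of order $p\in[1,\infty)$ and radius $\delta$ is usually solved in its dual form \citep{blanchet2019,gao2023}:
\begin{equation}\label{eq:wdro}
\min_{\theta\in\Theta,\ \lambda\in[\lambda_0,\lambda_1]}\
\lambda\delta^p+\EE\Bigl[\max_{z\in\cZ}\bigl\{\ell(\theta,z;b)-\lambda\|z-a\|_p^p\bigr\}\Bigr].
\end{equation}
This is \eqref{eq:P} with $y=(\theta,\lambda)$. It is equivalent to the WDRO problem when, for each $\theta$, the interval contains an optimal multiplier. The choice $\lambda_0=\lambda_1$ gives the penalized model of \citet{sinha2018}.

\begin{assumption}\label{ass:wdro}
$\mathrm{(i)}$ The set $\Theta$ is compact and convex. The features and the compact set $\cZ$ lie in $[0,1]^{m_2}$, and $\lambda_0>0$. The objective is finite and varies by at most $\Delta$ on the feasible set.

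$\mathrm{(ii)}$ The loss is continuous in $(\theta,z)$ and measurable in $b$. Its gradient $\nabla_\theta\ell$ has norm at most $1$ and is $1$-Lipschitz in each of $\theta$ and $z$.

$\mathrm{(iii)}$ Given $b$, the features have a density $\varpi_b$ on $\RR^{m_2}$. For some $H\ge1$ and all $t\in\RR$,
\[
\EE_b\sum_{i=1}^{m_2}\int_{\RR^{m_2}}|\varpi_b(a+t\mathbf e_i)-\varpi_b(a)|\,da\le H|t|,
\]
where $\mathbf e_i$ is the $i$th coordinate vector.
\end{assumption}

Condition (iii) says that the density has bounded variation. It holds with $H=2m_2/s$ if each feature contains independent additive noise that is uniform on an interval of length $s$. The inner problem in \eqref{eq:wdro} may have any number of local maxima. After division by a constant, \eqref{eq:wdro} satisfies Assumption~\ref{ass:basic}.

\subsubsection{Adversarially robust training}

The case $p=\infty$ is adversarial training \citep{madry2018}:
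\begin{equation}\label{eq:adv}
\min_{\theta\in\Theta}\ \EE\Bigl[\max_{\|z\|_\infty\le\delta}\ell(\theta,a+z;b)\Bigr],\qquad \delta>0.
\end{equation}
For this problem, Assumption~\ref{ass:wdro} is read without the conditions on $\cZ$ and $\lambda_0$, and (ii) is required at all perturbed features.

\subsection{Contributions}

We count oracle calls, each of which concerns one outer point and one data point.

\begin{enumerate}
\item We give a dyadic variance-reduced method (DVR) for every problem satisfying Assumption~\ref{ass:basic}. Its cost is an explicit sum over scales of the modulus described above (Theorem~\ref{thm:upper}). It needs only the gradient at one inner solution with mean value error $O(\epsilon^2)$ per call. It does not need $f$ to be differentiable.

\item We prove lower bounds for all randomized algorithms, with an oracle that also gives exact LME gradients at every temperature (Theorem~\ref{thm:lower}). In particular, $\Omega(\epsilon^{-4})$ calls are necessary under Assumption~\ref{ass:basic} even when $|\cZ|=2$. No smoothing scheme improves on the subgradient method in the worst case.

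\item Under Assumption~\ref{ass:wdro}, we find the complexity exponent of WDRO for every order $p$ (Table~\ref{tab:main}). For all $1<p<\infty$ it is smaller than $4$. For $1<p\le4$, a nonconcave adversary increases the number of calls by at most a polylogarithmic factor. For $1<p\le2$ we also obtain a nonasymptotic guarantee of approximate Clarke stationarity (Corollary~\ref{cor:clarke}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
$1<p<4$ & $\epsilon^{-3}\log^2(1/\epsilon)$ & $\epsilon^{-3}$\\
$p=4$ & $\epsilon^{-3}\log^{5/2}(1/\epsilon)$ & $\epsilon^{-3}$\\
$4<p<\infty$ & $\epsilon^{-4+4/p}$ & $\epsilon^{-4+4/p}$\\
$p=1$ or $p=\infty$ & $\epsilon^{-4}$ & $\epsilon^{-4}$\\
any $p$, without Assumption~\ref{ass:wdro}(iii) & $\epsilon^{-4}$ & $\epsilon^{-4}$\\
\bottomrule
\end{tabular}
\caption{Oracle calls under Assumption~\ref{ass:wdro} (Corollary~\ref{cor:wdro} and Theorem~\ref{thm:wdro-lower}). Constants may depend on $p,m_2,H,\lambda_0,\delta,\Delta$, but not on the dimension of $\theta$. In the lower bounds, that dimension and the number of labels grow polynomially in $1/\epsilon$.}
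\label{tab:main}
\end{table}

These bounds do not include the work inside a call. Solving a nonconcave inner problem can be expensive, as can the Gibbs computations in LME smoothing.

\subsection{Definitions and Notations}\label{sec:def}

The norm $\|\cdot\|$ is Euclidean, or the operator norm for matrices, and $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. Under Assumption~\ref{ass:basic}, $g+\frac12\|\cdot\|^2$ is convex. The Clarke subdifferential of $g$ is therefore $\partial g(y)=\partial(g+\frac12\|\cdot\|^2)(y)-y$.

\begin{definition}[Stationarity]
Let $\partial^r g(y)$ be the convex hull of the sets $\partial g(y')$ over $y'\in\cY$ with $\|y'-y\|\le r$. A point $y\in\cY$ is \emph{$(r,\epsilon)$-Goldstein stationary} if $\dist(0,\partial^r g(y))\le\epsilon$.
\end{definition}

Our upper bounds control the stronger measure
\[
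\Gap(y):=f(y)-\min_{u\in\cY}\{f(u)+3\|u-y\|^2\}.
\]
The function being minimized is $5$-strongly convex. Its minimizer $\widehat y$ thus satisfies
\begin{equation}\label{eq:gap}
6(y-\widehat y)\in\partial g(\widehat y),\qquad \tfrac52\|y-\widehat y\|^2\le\Gap(y).
\end{equation}
The vector $6(y-\widehat y)$ is the gradient of a Moreau envelope of $g$.

\begin{definition}[Oracles]
A \emph{weak oracle of accuracy $\eta$} takes $(y,x)$, selects a point $z(y;x)\in\cZ$, and returns $G(y;x):=\nabla_y\Psi(y,z(y;x);x)$. The selection may use fresh internal randomness. For every $y\in\cY$ it must satisfy
\[
\EE\bigl[\Phi(y;x)-\Psi(y,z(y;x);x)\bigr]\le\eta,
\]
where the expectation is over $x\sim\PP$ and the internal randomness.

The \emph{strong oracle} takes $y\in\cY$ and any $x$ chosen by the algorithm. It returns the value and all $y$-derivatives of $\Psi(\cdot,z;x)$ at $y$, for all $z\in\cZ$ at once. An algorithm using it also knows $\PP$.
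\end{definition}

The \emph{complexity} of a class of problems is the number of calls needed to output an $(\epsilon,\epsilon)$-Goldstein stationary point with probability at least $2/3$ on each member. All upper bounds below use a weak oracle of accuracy $c\epsilon^2$. All lower bounds hold for the strong oracle.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} presents the modulus, the method and the upper bounds. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Related Work}\label{sec:related}

\subsection{Existing Methods for Solving WDRO}

\citet{sinha2018} take $\lambda$ large enough to make the inner problem strongly concave. The robust loss is then smooth, and the theory of smooth stochastic optimization applies. Entropic regularization \citep{wang2021} avoids this restriction on $\lambda$, and recent methods use Langevin-type samplers for the resulting inner problem \citep{wang2025,xu2025}. For unregularized nonconcave problems, the guarantees we know of are those of \citet{liu2025} and the Moreau-envelope rate $\epsilon^{-4}$ of \citet{davis2019}. The latter analysis tolerates approximate maximizers \citep{jin2020}. \citet{le2025} obtains that rate for WDRO with entropic gradient estimates, up to logarithms and an estimator bias. We know of no earlier bound on the number of calls that is below $\epsilon^{-4}$, is independent of the model dimension, and allows general nonconcave inner problems.

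\subsection{Variance Reduction and Stability of Maximizers}

The rate $\epsilon^{-3}$ of \citet{fang2018} requires sample gradients that are Lipschitz in mean square. This can fail in \eqref{eq:wdro} even for smooth densities, because a step of length $\rho$ can make the maximizer jump for a fraction of order $\rho$ of the data. DVR combines a control variate \citep{johnson2013} with corrections at all dyadic scales. Nested and tree-shaped corrections appear in \citet{zhou2018} and \citet{arora2023}, and the indexing is that of the binary counter of \citet{chan2011}. The new points here are to use a whole epoch of iterates as the reference and to bound the variance through the inner value error.

Our modulus is an analogue, for the adversary, of the margin and Bernstein conditions of learning theory \citep{mammen1999,bartlett2006}. Random linear terms are known to stabilize global optimizers \citep{beier2006}. The coordinatewise monotonicity used in Lemma~\ref{lem:wdro} follows the analysis of perturbed leaders by \citet{suggala2020}; see also \citet{agarwal2019}. We apply it to the randomness already present in the data. We add a decomposition by jump size, which produces the threshold $p=4$.

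\subsection{Lower Bounds}

\citet{arjevani2023} prove lower bounds of order $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ under mean-square smoothness. Recent work treats exact subgradient oracles for weakly convex functions \citep{li2026,kliu2026} and for Lipschitz functions \citep{kornowski2026}. These results do not address an oracle that displays all the smooth pieces of a maximum. The distinction matters: with one data point and such an oracle, the prox-linear method needs only $O(\epsilon^{-2})$ calls \citep{drusvyatskiy2019}. Our construction uses the chains of hidden directions of \citet{woodworth2016} and \citet{carmon2020}. It adds a mechanism that spreads each link of the chain over many data points.

\section{DVR: A Dyadic Variance-Reduced Method for Solving Problem~\eqref{eq:P}}\label{sec:method}

We introduce the modulus in Section~\ref{sec:modulus}, describe the method in Section~\ref{sec:alg}, and state its guarantees in Section~\ref{sec:results}.

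\subsection{The Response Modulus}\label{sec:modulus}

\begin{definition}
A \emph{response} is a $\cZ$-valued random variable $z$ defined jointly with $x\sim\PP$. Its \emph{regret at $y$} is $\EE[\Phi(y;x)-\Psi(y,z;x)]$. The \emph{response modulus} is
\[
\cM(R):=\sup\ \EE\|\nabla_y\Psi(y,z;x)-\nabla_y\Psi(y,z';x)\|^2,
\]
where the supremum is over $y\in\cY$ and jointly defined responses $z,z'$ with regret at most $R$ at $y$.
\end{definition}

We always have $\cM\le4$. Fix $\epsilon\in(0,1]$ and a weak oracle of accuracy $\epsilon^2$. Put $\rho_j:=2^j\epsilon$ for $j\ge0$, and let $\Gamma_j$ be known numbers with
\begin{equation}\label{eq:Gamma}
\Gamma_j\ge1+\cM(\rho_j^2)/\rho_j.
\end{equation}
Write $\gamma(y):=\EE\, G(y;x)$ and
\[
B(u,y):=f(u)-f(y)-\ip{\gamma(y)}{u-y}+\|u-y\|^2+2\epsilon^2.
\]
The first lemma bounds gradient differences by this linearization error. It is proved in Appendix~\ref{app:two}.

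\begin{lemma}\label{lem:two}
Under Assumption~\ref{ass:basic}, for all $u,y\in\cY$ and $j\ge0$, we have $B(u,y)\ge0$ and
\[
\EE\|G(u;x)-G(y;x)\|^2\le3\Gamma_j\Bigl(\rho_j+\frac{B(u,y)}{\rho_j}\Bigr).
\]
\end{lemma}

The second lemma bounds the modulus of WDRO. It is proved in Appendix~\ref{app:wdro}.

\begin{lemma}\label{lem:wdro}
Let $1<p<\infty$, and suppose that \eqref{eq:wdro} satisfies Assumption~\ref{ass:wdro}. There is $C=C(p,m_2,\lambda_0)$ such that, for $0<R\le1$,
\[
\cM(R)\le
\begin{cases}
C\sqrt{HR}, & 1<p<4,\\
CH\sqrt{R\log(e/R)}, & p=4,\\
CHR^{2/p}, & p>4.
\end{cases}
\]
\end{lemma}

Two effects compete in this bound. A regret budget $R$ pays for jumps of constant size on a fraction $\sqrt R$ of the data. It also pays for moves of size $R^{1/p}$ on all of the data, because the transport cost is flat near zero. The resulting mean squares are $\sqrt R$ and $R^{2/p}$, and they have the same order at $p=4$.

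\subsection{The DVR Method}\label{sec:alg}

Let $S=2^J$ be the power of two in $[\Delta/\epsilon^2,2\Delta/\epsilon^2)$, and set
\begin{equation}\label{eq:params}
\Sigma:=\sum_{j=0}^J\sqrt{\Gamma_j},\qquad
K:=\Bigl\lceil\frac{680\,\Gamma_0}{\epsilon}\Bigr\rceil,\qquad
n_j:=\Bigl\lceil\frac{680\cdot2^j\sqrt{\Gamma_j}\,\Sigma}{\epsilon}\Bigr\rceil.
\end{equation}
Algorithm~\ref{alg:dvr} runs $S$ epochs of $K$ projected steps. The vector $\widehat\gamma_s$ estimates the mean gradient over epoch $s$,
\[
\bar\gamma_s:=\avg_t\gamma(y^s_t),\qquad\text{where }\avg_t:=\frac1K\sum_{t=1}^K.
\]
All random draws are independent. In each difference, both calls use the same $x$.

\begin{algorithm}[ht]
\caption{The dyadic variance-reduced (DVR) method for \eqref{eq:P}}\label{alg:dvr}
\begin{algorithmic}[1]
\State Choose $c_1\in\cY$ and put $y^0_t=c_1$ for all $t\in[K]$.
\State Let $\widehat\gamma_0$ be the average of $\lceil\epsilon^{-2}\rceil$ independent copies of $G(c_1;x)$.
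\For{$s=1,\dots,S$}
  \State Put $y^s_1=c_s$.
  \For{$t=1,\dots,K$}
    \State Draw $x\sim\PP$ and a uniform $t'\in[K]$. Put $D^s_t=G(y^s_t;x)-G(y^{s-1}_{t'};x)$.
    \State $y^s_{t+1}=\Proj_\cY\Bigl(y^s_t-\frac1K\bigl[\widehat\gamma_{s-1}+D^s_t+2(y^s_t-c_s)\bigr]\Bigr)$.
  \EndFor
  \State Put $c_{s+1}=y^s_t$ for a uniform $t\in[K]$.
  \State Let $2^j$ be the largest power of two dividing $s$.
  \State Draw $n_j$ copies of $G(y^s_t;x)-G(y^{s-2^j}_{t'};x)$, with $x\sim\PP$ and uniform $t,t'\in[K]$.
  \State Let $\widehat\gamma_s$ be $\widehat\gamma_{s-2^j}$ plus the average of these copies.
\EndFor
\State \Return $y^{\rm out}=c_s$ for a uniform $s\in[S]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[One Gibbs sample per call]
Let $\widetilde\Phi=\mu\log\EE_{z\sim\zeta}\,e^{\Psi/\mu}$ be the LME smoothing with reference probability measure $\zeta$, and let $\pi\propto e^{\Psi/\mu}\zeta$ be the Gibbs law. Then $\EE_\pi\Psi=\widetilde\Phi+\mu\,\mathrm{KL}(\pi\|\zeta)\ge\widetilde\Phi$. A single draw from $\pi$ is therefore a weak oracle with accuracy $\sup_y\EE[\Phi-\widetilde\Phi]$. No accurate estimate of the smoothed gradient is required. When $\cZ$ is finite, an exact call costs $|\cZ|$ function values and one gradient.
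\end{remark}

\subsection{Convergence Results}\label{sec:results}

Define
\[
\bar f_s:=\avg_t f(y^s_t),\quad q_s:=\avg_t\|y^s_t-c_s\|^2,\quad
\beta_s:=\widehat\gamma_s-\bar\gamma_s,\quad V_s:=\EE\avg_t\|D^s_t\|^2.
\]
The next lemma is proved in Appendix~\ref{app:epoch}.

\begin{lemma}\label{lem:epoch}
Suppose that Assumption~\ref{ass:basic} holds. For each $s\in[S]$ there is a random variable $E_s$ such that, simultaneously for all $u\in\cY$,
\begin{equation}\label{eq:epoch}
\avg_tB(u,y^s_t)+\bar f_s+\tfrac12q_s\le f(u)+3\|u-c_s\|^2+E_s.
\end{equation}
Moreover, $\EE E_s\le\bar E_s:=4\epsilon^2+2V_s/K+2\,\EE\|\beta_{s-1}\|^2$.
\end{lemma}

We use \eqref{eq:epoch} twice. With $u$ a proximal point, it gives descent. With $u$ an iterate of a \emph{later} epoch, it bounds the linearization error by the squared distance travelled, plus terms that can be summed over epochs. The Lipschitz property of $f$ would give only the first power of that distance. Lemma~\ref{lem:two} then bounds the variances that enter $\bar E_s$. Appendix~\ref{app:main} combines these estimates to prove the following theorem.

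\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumption~\ref{ass:basic} holds. Run Algorithm~\ref{alg:dvr} with a weak oracle of accuracy $\epsilon^2$ and with parameters satisfying \eqref{eq:Gamma} and \eqref{eq:params}. It makes
\[
O\biggl(\frac{\Delta}{\epsilon^3}\Bigl(\sum_{j=0}^J\sqrt{\Gamma_j}\Bigr)^2\biggr)
\]
calls, with an absolute implied constant, and $\EE\Gap(y^{\rm out})\le26\epsilon^2$. In particular, $y^{\rm out}$ is $(6\epsilon,34\epsilon)$-Goldstein stationary with probability at least $2/3$.
\end{theorem}

The two corollaries below are proved in Appendices~\ref{app:cor} and~\ref{app:clarke}.

\begin{corollary}\label{cor:wdro}
For fixed $\Delta$, the complexity under Assumption~\ref{ass:basic} is $O(\epsilon^{-4})$. Under Assumption~\ref{ass:wdro}, the complexity of \eqref{eq:wdro} is
\[
O\bigl(\epsilon^{-3}\log^2(1/\epsilon)\bigr)\ \text{ if }1<p<4,\qquad
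O\bigl(\epsilon^{-3}\log^{5/2}(1/\epsilon)\bigr)\ \text{ if }p=4,\qquad
O\bigl(\epsilon^{-4+4/p}\bigr)\ \text{ if }p>4.
\]
The constants depend only on $p,m_2,H,\lambda_0,\delta$ and $\Delta$.
\end{corollary}

\begin{corollary}[Clarke stationarity]\label{cor:clarke}
Let $1<p\le2$, and suppose that \eqref{eq:wdro} satisfies Assumption~\ref{ass:wdro} and is normalized to satisfy Assumption~\ref{ass:basic}. Then $f$ has a Lipschitz gradient on $\cY$. Let $\widehat\gamma$ be the average of $\lceil\epsilon^{-2}\rceil$ fresh calls at the output of Theorem~\ref{thm:upper}, and put $y^+=\Proj_\cY(y^{\rm out}-\widehat\gamma)$. Then
\[
\EE\dist\bigl(0,\partial g(y^+)\bigr)^2\le C\epsilon^2,\qquad C=C(p,m_2,H,\lambda_0,\delta).
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Hard Objective}

All the lower bounds come from one objective with variables $u\in\RR^d$ and $v\in\RR^n$. It contains hidden orthonormal vectors $e_1,\dots,e_T\in\RR^d$ and hidden sign vectors $s_1,\dots,s_T\in\{\pm1\}^n$. An algorithm sees $e_k$ only after making $v$ correlate with $s_k$. It learns about $s_k$ only after finding $e_{k-1}$, and then only one coordinate per call.

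Fix three smooth, nonnegative, nondecreasing functions with compactly supported derivatives:
\begin{itemize}
\item $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$;
\item $\phi=0$ on $(-\infty,1]$ and $\phi'=1$ on $[3/2,7/2]$;
\item $\vartheta'=1$ on $[-2,2]$.
\end{itemize}
For $k\in[T]$ write $u_k=\ip{u}{e_k}$ and $\nu_k=\ip{v}{s_k}/\sqrt n$. Put $u_0=3$ and $u_{T+1}=0$. For $k\in[T]$ and $i\in[n]$, define
\begin{gather*}
\alpha_k=\psi(u_{k-1})\bigl(1-\psi(u_k)\bigr),\qquad
\omega_k=\frac{\alpha_k}{1+\sum_{l=1}^T\alpha_l},\qquad
\tau_i=12\sum_{k=1}^T\omega_ks_{k,i},\qquad
\chi_i=\sqrt n\,v_i-\tau_i,\\
h=\frac{\|u\|^2}{16}-\sum_{k=1}^T\Bigl[A\phi(u_k)+\vartheta(u_k)\bigl(\psi(u_{k+1})+\omega_k\psi(\nu_k)\bigr)\Bigr].
\end{gather*}
Call a convex function $\Lambda:\RR\to\RR$ \emph{admissible} if $\Lambda(0)=0$, $\Lambda(t)\ge|t|-1$, and every subgradient at $t$ has absolute value at most $1+|t|$. Both $|t|$ and $t^2/2$ are admissible. The hard objective and its domain are
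\[
F=h+\frac1n\sum_{i=1}^n\Lambda(\chi_i),\qquad
\cD=\{(u,v):\|u\|\le C_1\sqrt T,\ \|v\|\le7\}.
\]
The following lemma is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
There are absolute constants $A,C_1,C$ for which the following hold for every admissible $\Lambda$.
\begin{enumerate}
\item[\textnormal{(a)}] On $\cD$, the quantities $|\tau_i|$, $\|\nabla\tau_i\|$, $\|\nabla^2\tau_i\|$ and $\|\nabla^2h\|$ are at most $C$. Also $\|\nabla h\|\le C\sqrt T$ and $|F|\le CT$.

\item[\textnormal{(b)}] Let $(u,v)\in\cD$ have $u_T<1$. There is a unit vector, independent of $\Lambda$, with the following property. At every point of $\cD$ within distance $1/16$ of $(u,v)$, it is a feasible direction, and the directional derivative of $F$ along it is at most $-1/13$.

\item[\textnormal{(c)}] Let $n\ge C\log(2T)$ and $d\ge CT\log(2nT)$. Draw the frame $(e_k)$ and the signs $(s_k)$ uniformly and independently. Consider a randomized algorithm whose calls specify a point of $\cD$ and an index $i$, and return the values and all derivatives of $h$ and $\tau_i$ there. If it makes at most $T\lfloor n/49\rfloor$ calls, its output in $\cD$ has $u_T<1$ with probability at least $9/10$.
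\end{enumerate}
\end{lemma}

\subsection{Complexity Results}

We say that a class of problems \emph{requires $N$ calls} if, for every randomized algorithm making at most $N$ calls to the strong oracle, some member of the class satisfies
\[
\Pr\bigl[\dist\bigl(0,\partial^\epsilon g(y^{\rm out})\bigr)\ge2\epsilon\bigr]\ge9/10.
\]
This also excludes $(\epsilon,\epsilon)$-Goldstein stationarity in expectation, the criterion of \citet{liu2025}. The two theorems below are proved in Appendices~\ref{app:lower1} and~\ref{app:lower2}. Their instances have outer dimension $O(\epsilon^{-2}\log(1/\epsilon))$.

\begin{theorem}[Two inner points]\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $1\le\Gamma\le1/\epsilon$. The class of problems \eqref{eq:P} that satisfy Assumption~\ref{ass:basic} with
\[
\Delta=1,\qquad |\cZ|=2,\qquad \sup_R\cM(R)\le\Gamma\epsilon
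\]
requires $c\,\Gamma\epsilon^{-3}$ calls.
\end{theorem}

On this class Theorem~\ref{thm:upper} gives $O\bigl((\Gamma+\log^2(1/\epsilon))\epsilon^{-3}\bigr)$ calls. The two bounds agree up to a constant whenever $\Gamma\ge\log^2(1/\epsilon)$. The choice $\Gamma=1/\epsilon$ shows that the complexity under Assumption~\ref{ass:basic} alone is $\Theta(\epsilon^{-4})$.

\begin{theorem}[WDRO]\label{thm:wdro-lower}
Consider \eqref{eq:wdro} or \eqref{eq:adv} under Assumption~\ref{ass:wdro}, with $m_2=1$, $H=4$ and $\Delta=1$. For finite $p$, take $\cZ=[0,1]$ and $\lambda_0=\lambda_1=1$. There is $c=c(p,\delta)>0$ such that, for all sufficiently small $\epsilon$, this class requires
\begin{enumerate}
\item[\textnormal{(a)}] $c\,\epsilon^{-3}$ calls for every $p$;
\item[\textnormal{(b)}] $c\,\epsilon^{-4+4/p}$ calls for $4<p<\infty$;
\item[\textnormal{(c)}] $c\,\epsilon^{-4}$ calls for $p=1$ and for $p=\infty$.
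\end{enumerate}
If Assumption~\ref{ass:wdro}(iii) is dropped, the class requires $c\,\epsilon^{-4}$ calls for every $p$.
\end{theorem}

The exponent in (a) is that of \citet{arjevani2023}. We include a proof because our gradient bounds hold for every data point and our oracle lets the algorithm choose that point.

\section{Conclusion}\label{sec:conclusion}

The cost of the inner maximum in \eqref{eq:P} is controlled by how much a small mean regret can change the outer gradient. In the worst case it is a factor $1/\epsilon$, and smoothing does not remove it. For WDRO under Assumption~\ref{ass:wdro}, the complexity exponent is $\max\{3,\,4-4/p\}$ for $1<p\le\infty$, and it is $4$ for $p=1$.

Some questions remain open. A polylogarithmic gap is left for $1<p\le4$. DVR needs upper bounds on the modulus, and our bounds for WDRO deteriorate as $\lambda_0\to0$. Finally, the lower bounds count oracle calls, so they make no claim about the number of distinct data points that are needed.

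\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

Measurable selections of exact inner maximizers exist by the measurable maximum theorem. We use them without further comment.

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

We first show that, for $R\ge0$ and $R_0>0$,
\begin{equation}\label{eq:mix}
\cM(R)\le\cM(R_0)(1+R/R_0).
\end{equation}
This is clear if $R\le R_0$. Otherwise take two responses with regret at most $R$ at some $y$. On an independent event of probability $1-R_0/R$, replace both by the same exact maximizer. Their regrets and the mean-square gradient difference are all multiplied by $R_0/R$. Hence $\cM(R_0)\ge(R_0/R)\cM(R)$, which gives \eqref{eq:mix}.

Write $B=B(u,y)$. Smoothness and the accuracy of the oracle give
\[
\EE\,\Psi(u,z(y;x);x)\ge f(y)-\epsilon^2+\ip{\gamma(y)}{u-y}-\tfrac12\|u-y\|^2.
\]
The regret of $z(y;x)$ at $u$ is therefore at most $B-\frac12\|u-y\|^2-\epsilon^2$. Regret is nonnegative, so $B\ge\frac12\|u-y\|^2+\epsilon^2$. In particular, both $z(y;x)$ and $z(u;x)$ have regret at most $B$ at $u$. Inserting the intermediate gradient $\nabla_y\Psi(u,z(y;x);x)$, we obtain
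\[
\EE\|G(u;x)-G(y;x)\|^2\le2\cM(B)+2\min\{\|u-y\|^2,4\}\le2\cM(B)+4\|u-y\|.
\]
By \eqref{eq:mix} and \eqref{eq:Gamma}, $\cM(B)\le(\Gamma_j-1)(\rho_j+B/\rho_j)$. Also $4\|u-y\|\le4\sqrt{2B}\le3(\rho_j+B/\rho_j)$. These two bounds prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:wdro}}\label{app:wdro}

Fix $y=(\theta,\lambda)$ and put $\bar p=\max\{p,2\}$. Let $z^*(a)$ be a measurable exact maximizer, defined for all $a\in\RR^{m_2}$. We suppress $y$ and the label in the notation. Let $z$ be a response with regret at most $R$. Its realized regret $Q=\Phi(a)-\Psi(z;a)$ satisfies $Q\ge0$ and $\EE Q\le R$.

\paragraph{Step 1: monotonicity.}
Let $k(t)=|t|^p$. There is $c_p>0$ such that
\begin{equation}\label{eq:twist}
k'(t+w)-k'(t)\ge c_pw^{\bar p-1}\qquad(w\ge0).
\end{equation}
For $p\ge2$ this holds for all $t$, with $c_p=p2^{2-p}$. For $p<2$ it holds when $t,t+w\in[-2,2]$, with $c_p=p(p-1)2^{p-2}$.

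Fix a coordinate $i$ and a shift $t>0$, with $t\le1$ if $p<2$. Put $z^\pm=z^*(a\pm t\mathbf e_i)$. We have
\[
\Psi(z;a+t\mathbf e_i)\le\Psi(z^+;a+t\mathbf e_i),\qquad \Psi(z^+;a)\le\Psi(z;a)+Q.
\]
When these inequalities are added, the loss and the costs of the other coordinates cancel. What remains is
\[
\lambda\int_0^t\bigl[k'(z_i-a_i-t')-k'(z_i^+-a_i-t')\bigr]\,dt'\le Q.
\]
If $z_i>z_i^+$, then \eqref{eq:twist} gives $\lambda c_pt(z_i-z_i^+)^{\bar p-1}\le Q$. The same argument applies on the other side with $z^-$. Taking $z=z^*(a)$, for which $Q=0$, shows that $z_i^-\le z_i^*(a)\le z_i^+$. For a general response we conclude that
\begin{equation}\label{eq:interval}
\lambda_0c_p\,t\,\dist\bigl(z_i,[z_i^-,z_i^+]\bigr)^{\bar p-1}\le Q.
\end{equation}

\paragraph{Step 2: the intervals are short on average.}
Let $L_i(t)=z_i^+-z_i^-\ge0$. A change of variables, the bound $0\le z_i^*\le1$ and Assumption~\ref{ass:wdro}(iii) give
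\begin{equation}\label{eq:length}
\sum_i\EE L_i(t)=\EE_b\sum_i\int z_i^*(a)\bigl[\varpi_b(a-t\mathbf e_i)-\varpi_b(a+t\mathbf e_i)\bigr]\,da\le2Ht.
\end{equation}

\paragraph{Step 3: one shift for each jump size.}
Fix $r\in(0,1]$ and $w_0\in[0,1]$. For each $w\in\{1,\frac12,\frac14,\dots\}$, use the shift $t_w=rw^{3-\bar p}$. It is at most $1$ when $p<2$. Suppose that $|z_i-z_i^*(a)|\in(w/2,w]$. There are two cases.

If $L_i(t_w)>w/4$, then $w^2\le4wL_i(t_w)$. Otherwise $z_i$ is at distance at least $w/4$ from $[z_i^-,z_i^+]$, and \eqref{eq:interval} gives $Q\ge\lambda_0c_p4^{1-\bar p}rw^2$. Since all $L_i(t_w)$ are nonnegative, in either case
\[
|z_i-z_i^*(a)|^2\le w_0^2+\frac{CQ}{r}+4\sum_{w>w_0}wL_i(t_w),
\]
where the sum is over the dyadic values of $w$. Summing over $i$ and using \eqref{eq:length},
\begin{equation}\label{eq:three}
\EE\|z-z^*(a)\|^2\le C\Bigl(w_0^2+\frac Rr+Hr\sum_{w>w_0}w^{4-\bar p}\Bigr).
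\end{equation}
We now choose the parameters.
\begin{itemize}
\item If $p<4$, the full series converges. Take $w_0=0$ and $r=\sqrt{R/H}$.
\item If $p=4$, take $w_0=R^{1/4}$ and $r=\sqrt{R/\log(e/R)}$. The sum has $O(\log(e/R))$ terms, each equal to $1$.
\item If $p>4$, the sum is $O(w_0^{4-p})$. Take $w_0=R^{1/p}$ and $r=R^{1-2/p}$.
\end{itemize}
In each case \eqref{eq:three} is bounded by the corresponding expression in the lemma.

Finally, $\nabla_y\Psi=(\nabla_\theta\ell,\ \delta^p-\|z-a\|_p^p)$ is $(1+p\sqrt{m_2})$-Lipschitz in $z$. Comparing each of two responses with $z^*(a)$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

We drop the index $s$ and write $\widehat\gamma=\widehat\gamma_{s-1}$, $\beta=\beta_{s-1}$ and $d_t=D_t+2(y_t-c)$. The optimality condition of the projection gives, for every $u\in\cY$,
\[
\ip{\widehat\gamma+d_t}{y_{t+1}-u}\le\tfrac K2\bigl(\|y_t-u\|^2-\|y_{t+1}-u\|^2-\|y_{t+1}-y_t\|^2\bigr).
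\]
Add $\ip{\widehat\gamma+d_t}{y_t-y_{t+1}}$ to both sides. Apply Young's inequality to the part containing $d_t$, and average over $t$. The part containing $\widehat\gamma$ telescopes, so
\[
\avg_t\ip{\widehat\gamma+d_t}{y_t-u}
\le\tfrac12\|c-u\|^2-\tfrac12\|y_{K+1}-u\|^2+\frac{\ip{\widehat\gamma}{c-y_{K+1}}}{K}+\frac{\avg_t\|d_t\|^2}{2K}.
\]
The third term on the right is at most $\frac12\|c-u\|^2+\frac12\|u-y_{K+1}\|^2+\|\widehat\gamma\|^2/K^2$. Hence
\begin{equation}\label{eq:ogd}
\avg_t\ip{\widehat\gamma+d_t}{y_t-u}\le\|u-c\|^2+\frac{\|\widehat\gamma\|^2}{K^2}+\frac{\avg_t\|D_t\|^2}{K}+\frac{4q}{K}.
\end{equation}

Given the past, $D_t$ has mean $\gamma(y_t)-\bar\gamma_{s-1}$. Let $\xi_t$ be $D_t$ minus this mean, and let $\bar\xi=\avg_t\xi_t$. Then
\[
\widehat\gamma+d_t=\gamma(y_t)+2(y_t-c)+\beta+\xi_t.
\]
Since $2\ip{y_t-c}{y_t-u}=\|y_t-c\|^2+\|y_t-u\|^2-\|u-c\|^2$, the definition of $B$ gives
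\[
\avg_t\ip{\gamma(y_t)+2(y_t-c)}{y_t-u}=\avg_tB(u,y_t)+\bar f-f(u)-2\epsilon^2+q-\|u-c\|^2.
\]
Put $Z=-\avg_t\ip{\xi_t}{y_t-c}$, which has mean zero. The error terms satisfy
\begin{align*}
-\avg_t\ip{\beta+\xi_t}{y_t-u}
&=-\avg_t\ip{\beta}{y_t-c}+Z+\ip{\beta+\bar\xi}{u-c}\\
&\le\tfrac14q+Z+\|u-c\|^2+\tfrac32\|\beta\|^2+\tfrac12\|\bar\xi\|^2.
\end{align*}
Substitute the last two displays into \eqref{eq:ogd} and use $K\ge16$. This proves \eqref{eq:epoch} with
\[
E_s=2\epsilon^2+\frac{\|\widehat\gamma\|^2}{K^2}+\frac{\avg_t\|D_t\|^2}{K}+\tfrac32\|\beta\|^2+\tfrac12\|\bar\xi\|^2+Z,
\]
which does not depend on $u$.

The $\xi_t$ are martingale differences, so $\EE\|\bar\xi\|^2\le V_s/K$. Also $\|\widehat\gamma\|^2\le2+2\|\beta\|^2$ and $K\ge\max\{16,1/\epsilon\}$. Therefore $\EE E_s\le\bar E_s$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

Let $\cE=\sum_{s=1}^S\bar E_s$. This is finite because all oracle outputs are bounded.

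\paragraph{Step 1: descent.}
In \eqref{eq:epoch}, take for $u$ the minimizer that defines $\Gap(c_s)$, and use $B\ge0$. This gives
\[
\bar f_s+\tfrac12q_s+\Gap(c_s)\le f(c_s)+E_s.
\]
The choice of $c_{s+1}$ gives $\EE f(c_{s+1})=\EE\bar f_s$. Summing over $s$,
\begin{equation}\label{eq:descent}
\sum_{s=1}^S\EE\bigl[\tfrac12q_s+\Gap(c_s)\bigr]\le\Delta+\cE.
\end{equation}
Both terms inside the expectation are nonnegative.

\paragraph{Step 2: the variance at each scale.}
Fix $j\le J$ and put $k=2^j$. For a multiple $s$ of $k$, let
\[
V_{s,j}=\EE\|G(y^s_t;x)-G(y^{s-k}_{t'};x)\|^2,
\]
with a fresh $x$ and fresh uniform indices $t,t'$. Note that $V_{s,0}=V_s$. Let $\cV_j$ be the sum of $V_{s,j}$ over $s=k,2k,\dots,S$.

Let $s\ge2k$. Inequality \eqref{eq:epoch} holds for all $u$ simultaneously, so we may apply it in epoch $s-k$ with $u=y^s_t$. Averaging over $t$ gives
\[
\EE\avg_t\avg_{t'}B(y^s_t,y^{s-k}_{t'})\le\EE[\bar f_s-\bar f_{s-k}]+3\,\EE\|c_{s+1}-c_{s-k}\|^2+\bar E_{s-k}.
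\]
Here we used that $c_{s+1}$ is a uniformly chosen iterate of epoch $s$. By the Cauchy--Schwarz inequality,
\[
\EE\|c_{s+1}-c_{s-k}\|^2\le(k+1)\sum_{l=s-k}^s\EE q_l.
\]
Now sum over $s=2k,3k,\dots,S$. The differences of $\bar f$ telescope to at most $\Delta$, and each $q_l$ occurs at most twice. By \eqref{eq:descent}, the total is at most
\[
\Delta+24k(\Delta+\cE)+\cE\le25k(\Delta+\cE).
\]
Apply Lemma~\ref{lem:two} to each $s\ge2k$, conditionally on the iterates. For the first block use $V_{k,j}\le4$. Since $\rho_j=k\epsilon$, $S\epsilon^2\le2\Delta$ and $\Gamma_j\Delta/\epsilon\ge1$, we get
\begin{equation}\label{eq:scale}
\cV_j\le4+3\Gamma_j\Bigl(S\epsilon+\frac{25(\Delta+\cE)}{\epsilon}\Bigr)\le\frac{85\,\Gamma_j(\Delta+\cE)}{\epsilon}.
\end{equation}

\paragraph{Step 3: the error of the reference gradient.}
Unroll the recursion for $\widehat\gamma_s$ along the binary expansion of $s$. The error $\beta_s$ is $\beta_0$ plus the sampling errors of the corrections that appear. Each sampling error has mean zero given everything generated before it, so these terms are orthogonal in $L^2$.

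A correction made at epoch $l$ and scale $j$ has mean-square error at most $V_{l,j}/n_j$. It appears in $\beta_s$ only for $l\le s<l+2^j$. Also $\EE\|\beta_0\|^2\le\epsilon^2$. By \eqref{eq:params} and \eqref{eq:scale},
\[
\sum_{s=0}^{S-1}\EE\|\beta_s\|^2\le S\epsilon^2+\sum_{j=0}^J\frac{2^j\cV_j}{n_j}\le S\epsilon^2+\frac{\Delta+\cE}{8},
\qquad \frac{\cV_0}{K}\le\frac{\Delta+\cE}{8}.
\]

\paragraph{Step 4: conclusion.}
The definition of $\bar E_s$ now gives
\[
\cE\le6S\epsilon^2+\tfrac12(\Delta+\cE)\le\tfrac{25}{2}\Delta+\tfrac12\cE.
\]
Hence $\cE\le25\Delta$, and \eqref{eq:descent} yields $\EE\Gap(y^{\rm out})\le26\Delta/S\le26\epsilon^2$. By Markov's inequality, $\Gap(y^{\rm out})\le78\epsilon^2$ with probability at least $2/3$. On that event, \eqref{eq:gap} gives a point within distance $6\epsilon$ of $y^{\rm out}$ that has a subgradient of norm at most $34\epsilon$.

The number of calls is at most
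\[
\lceil\epsilon^{-2}\rceil+2SK+2\sum_{j=0}^J\frac{S}{2^j}\,n_j=O(\Delta\Sigma^2\epsilon^{-3}).
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:wdro}}\label{app:cor}

We apply Theorem~\ref{thm:upper} with $\epsilon$ replaced by a small constant multiple of itself. For fixed $\Delta$ we have $J=O(\log(1/\epsilon))$.

Since $\cM\le4$, we may always take $\Gamma_j=1+4/\rho_j$. Then $\Sigma^2=O(1/\epsilon)$, which gives $O(\epsilon^{-4})$ calls.

For WDRO, divide the objective by a constant so that Assumption~\ref{ass:basic} holds. This changes Lemma~\ref{lem:wdro} only by constants, and scales $\rho_j$ of constant order or larger are covered by $\cM\le4$. If $1<p<4$, we may take $\Gamma_j=O(1)$, so $\Sigma^2=O(J^2)$. If $p=4$, we may take $\Gamma_j=O(J^{1/2})$, so $\Sigma^2=O(J^{5/2})$. If $p>4$, we may take $\Gamma_j=O(1+\rho_j^{4/p-1})$. The second term decays geometrically in $j$, so
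\[
\Sigma^2=O(J^2+\epsilon^{4/p-1})=O(\epsilon^{4/p-1}).
\]
This proves the three bounds. \qed

\subsection{Proof of Corollary~\ref{cor:clarke}}\label{app:clarke}

We use the notation of Appendix~\ref{app:wdro}. Since $\bar p=2$, inequality \eqref{eq:interval} gives, for $0<t\le1$,
\begin{equation}\label{eq:l1}
\|z-z^*(a)\|\le\sum_iL_i(t)+CQ/t.
\end{equation}
Let $\gamma^*(y)$ be the mean gradient at the selected exact maximizers. Apply \eqref{eq:l1} to the oracle's response with $t=\epsilon$, and use \eqref{eq:length}. Because $\nabla_y\Psi$ is Lipschitz in $z$, this gives $\|\gamma(y)-\gamma^*(y)\|\le C\epsilon$.

Next let $z$ be the exact maximizer at another point $y'$. The function $\Psi(\cdot,z^*(a);x)-\Psi(\cdot,z;x)$ is nonpositive at $y'$, and its gradient has norm at most $C\|z-z^*(a)\|$. Its value at $y$ therefore satisfies
\[
Q\le C\|y-y'\|\,\|z-z^*(a)\|.
\]
Take $t=C'\|y-y'\|$, with $C'$ so large that the last term of \eqref{eq:l1} is at most $\frac12\|z-z^*(a)\|$. If $t\le1$, then \eqref{eq:length} gives $\EE\|z-z^*(a)\|\le C\|y-y'\|$. If $t>1$, the same bound holds because $\cZ$ is bounded. Thus $\gamma^*$ is $L$-Lipschitz for a constant $L$.

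For all $y,y'\in\cY$ we have $f(y')\ge f(y)+\ip{\gamma^*(y)}{y'-y}-\frac12\|y'-y\|^2$. Exchanging $y$ and $y'$ gives a matching quadratic upper bound. Hence $\nabla f=\gamma^*$ on $\cY$, and $\partial g=\gamma^*+\mathcal N_\cY$, where $\mathcal N_\cY$ is the normal cone.

Now write $y=y^{\rm out}$ and $e=\widehat\gamma-\gamma^*(y)$, so that $\EE\|e\|^2\le C\epsilon^2$. By \eqref{eq:gap},
\[
\widehat y=\Proj_\cY\bigl(\widehat y+6(y-\widehat y)-\gamma^*(\widehat y)\bigr).
\]
Projection is nonexpansive, so $\|y^+-\widehat y\|\le(5+L)\|y-\widehat y\|+\|e\|$. Since $y-\widehat\gamma-y^+\in\mathcal N_\cY(y^+)$,
\[
\dist\bigl(0,\partial g(y^+)\bigr)\le(1+L)\|y^+-y\|+\|e\|\le C\bigl(\|y-\widehat y\|+\|e\|\bigr).
\]
Square this inequality and take expectations. Theorem~\ref{thm:upper} and \eqref{eq:gap} finish the proof. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

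\paragraph{Part (a).}
Let dots denote derivatives along a unit direction. Let $d_k$ be its component along $e_k$, with $d_0=0$. Since $0\le\psi\le1$ and $\psi''$ is bounded, we have $(\psi')^2\le C\min\{\psi,1-\psi\}$. Consequently
\[
|\dot\alpha_k|\le C\sqrt{\alpha_k}\,(|d_{k-1}|+|d_k|),\qquad
|\ddot\alpha_k|\le C(d_{k-1}^2+d_k^2).
\]
With $W=1+\sum_k\alpha_k$, these give $\sum_k|\dot\alpha_k|\le C\sqrt W$ and $\sum_k|\ddot\alpha_k|\le C$. The quotient rule then gives
\[
\sum_k\bigl(|\omega_k|+|\dot\omega_k|+|\ddot\omega_k|\bigr)\le C.
\]
It follows that $\tau_i$ and $\sum_k\omega_k\vartheta(u_k)\psi(\nu_k)$ have bounded values, gradients and Hessians. Apart from the quadratic, each remaining summand of $h$ is a bounded function of $(u_k,u_{k+1})$ with bounded derivatives. Their sum has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. Finally, $\frac1n\sum_i\chi_i^2\le19^2$ on $\cD$. The term $\frac1n\sum_i\Lambda(\chi_i)$ is therefore bounded, and it is $C$-Lipschitz in $u$. This proves (a) for any fixed $A$ and $C_1$.

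\paragraph{Choice of constants.}
When $u_k\in[3/2,7/2]$, the bounds above show that the derivative of $F$ along $e_k$ is at most $-A+C_0$. Here $C_0$ depends on neither $A$ nor $C_1$. We set $A=C_0+1$.

The function $F-\|u\|^2/16$ is then $C'\sqrt T$-Lipschitz in $u$, where $C'$ does not depend on $C_1$. We choose $C_1$ so that $(C_1\sqrt T-2)/8\ge C'\sqrt T+1$ for all $T\ge1$.

\paragraph{Part (b).}
Let $(u',v')\in\cD$ be within distance $1/16$ of $(u,v)$. Write $u_k'$ and $\nu_k'$ for the corresponding quantities there. All derivatives below are taken at $(u',v')$. In each case we assume that none of the earlier cases applies.

\emph{Case 1: $\|u\|\ge C_1\sqrt T-1$.} The direction $-u/\|u\|$ is feasible, because $u'-tu=(1-t)u'+t(u'-u)$. The derivative along it is at most $-(\|u\|-1)/8+C'\sqrt T\le-1$.

From now on, every direction $e_k$ is feasible.

\emph{Case 2: some $u_k$ lies in $[7/4,13/4]$, with $k\in[T]$.} Then $u_k'\in[3/2,7/2]$, and the derivative along $e_k$ is at most $-1$.

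From now on, each $k\in[T]$ is either \emph{off}, with $u_k<7/4$, or \emph{on}, with $u_k>13/4$. Near $(u',v')$, each $\psi(u_k)$ is then constant and equal to $0$ or $1$. All $\omega_k$ and $\tau_i$ are locally constant too. The derivative along $e_k$ equals
\begin{equation}\label{eq:partial}
\frac{u_k'}{8}-A\phi'(u_k')-\vartheta'(u_k')\bigl(\psi(u_{k+1})+\omega_k\psi(\nu_k')\bigr).
\end{equation}

\emph{Case 3: some $u_k\le-1$.} Then \eqref{eq:partial} is at most $-15/128<-1/13$.

From now on, $u_k'\in[-2,2]$ and $\vartheta'(u_k')=1$ for every off index $k$.

\emph{Case 4: some $k<T$ is off and $k+1$ is on.} Then \eqref{eq:partial} is at most $\frac14-1$.

Since $T$ is off, the on indices now form a set $\{1,\dots,k-1\}$ for some $k\in[T]$. Thus $\omega_k=\frac12$, all other weights vanish, and $\tau_i=6s_{k,i}$.

\emph{Case 5: $\nu_k\ge3+\frac1{16}$.} Then $\psi(\nu_k')=1$, and \eqref{eq:partial} is at most $\frac14-\frac12$.

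\emph{Case 6: $\nu_k<3+\frac1{16}$.} Put $v^*=6s_k/\sqrt n$ and consider the direction $v^*-v$. It is feasible at $v'$ because $\|v^*+v'-v\|\le7$. It increases $\nu_k$, so $h$ does not increase along it. The rest of $F$ is the convex function
\[
U(v)=\frac1n\sum_i\Lambda\bigl(\sqrt n\,(v_i-v_i^*)\bigr).
\]
We have $U(v^*)=0$ and
\[
U(v')\ge\frac1n\sum_i\bigl|6s_{k,i}-\sqrt n\,v_i'\bigr|-1\ge5-\nu_k'\ge2-\tfrac18.
\]
Every subgradient of $U$ at $v'$ has norm at most $1+\|v'-v^*\|\le14$. Writing $v^*-v=(v^*-v')+(v'-v)$, we see that the derivative of $U$ along $v^*-v$ is at most $-U(v')+\frac{14}{16}\le-1$. Since $\|v^*-v\|\le13$, the derivative along the unit direction is at most $-1/13$.

The choice of case and of direction depends on $(u,v)$ and the hidden vectors, but not on $\Lambda$ or $(u',v')$. This proves (b).

\paragraph{Part (c).}
Fix the algorithm's random seed and put $N=\lfloor n/49\rfloor$. Divide the calls into $T$ consecutive phases of $N$ calls. Say that a query in phase $k$ is \emph{good} if
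\[
\nu_k<2\qquad\text{and}\qquad |u_l|<1\ \text{ for all }k\le l\le T.
\]
Near a good query, $\psi(\nu_k)$ vanishes, and so do $\psi(u_l)$ and $\phi(u_l)$ for all $l\ge k$. In particular, $\omega_l=0$ for $l>k$. Deleting the vanishing terms gives truncated versions of $h$ and $\tau_i$. They involve only $e_1,\dots,e_{k-1}$, the vectors $s_1,\dots,s_{k-1}$, and the single sign $s_{k,i}$.

Consider a simulated run in which every call of phase $k$ is answered with these truncated functions. If all its queries are good, then by induction it coincides with the true run. It therefore suffices to analyze the simulated run.

A query in phase $k$ is a function of $e_1,\dots,e_{k-1}$ and the signs. Given these, each $e_l$ with $l\ge k$ is uniform on the unit sphere of a space of dimension at least $d-T$. Hence
\[
\Pr[\,|u_l|\ge1\,]\le2\exp\Bigl(-\frac{d-T}{2C_1^2T}\Bigr).
\]
The same bound holds for the coordinate $u_T$ of the output, because no simulated answer involves $e_T$.

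When a query of phase $k$ is made, at most $N$ coordinates of $s_k$ have been read. They contribute at most $7\sqrt{N/n}\le1$ to $\nu_k$. Given the past, the unread coordinates are independent uniform signs. Hoeffding's inequality gives $\Pr[\nu_k\ge2]\le e^{-n/98}$.

Take a union bound over the $TN$ queries, the output and the indices $l$. Under the stated conditions on $n$ and $d$, the total failure probability is at most $1/10$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower1}

We first record a reduction that is used for all the instances. Put $\sigma=26\epsilon$ and choose a length scale $\kappa\ge\sigma$. Suppose that a family of problems has the following properties:
\begin{itemize}
\item the feasible set is $\cY=\kappa\cD$;
\item up to an additive constant, $f(y)=\sigma\kappa F(y/\kappa)$ for an admissible $\Lambda$;
\item a call to the strong oracle can be answered with one call of the kind in Lemma~\ref{lem:hard}(c).
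\end{itemize}
Then, for $n$ and $d$ as in Lemma~\ref{lem:hard}(c), the family requires $T\lfloor n/49\rfloor$ calls.

To see this, note that $\ip{\xi}{e}\le f'(y';e)$ whenever $\xi\in\partial g(y')$ and $e$ is a feasible direction at $y'$. Suppose that the rescaled output has $u_T<1$. Since $\epsilon\le\kappa/16$, Lemma~\ref{lem:hard}(b) gives a unit vector $e$ with
\[
\ip{\xi}{e}\le-\sigma/13=-2\epsilon\qquad\text{for all }\xi\in\partial^\epsilon g(y^{\rm out}).
\]
By Lemma~\ref{lem:hard}(c), this happens with probability at least $9/10$ for a random member of the family. It therefore does so for some fixed member.

For Theorem~\ref{thm:lower}, let the data point $i$ be uniform on $[n]$, let $\cZ=\{-1,1\}$, and put
\[
\Psi(y,z;i)=\sigma\kappa\,[h+z\chi_i](y/\kappa).
\]
This corresponds to $\Lambda(t)=|t|$. Choose
\begin{equation}\label{eq:short}
\kappa=C_2\sigma,\qquad T=\lfloor c_2/\sigma^2\rfloor,
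\end{equation}
and $n=\lfloor c_2\Gamma/\sigma\rfloor$. By Lemma~\ref{lem:hard}(a),
\[
\|\nabla_y^2\Psi\|\le\frac{C}{C_2},\qquad
\|\nabla_y\Psi\|\le C\sigma(\sqrt T+\sqrt n),\qquad
|f|\le C\sigma\kappa T,\qquad
\cM\le C\sigma^2n.
\]
Take $C_2\ge1$ large and then $c_2$ small. Since $\Gamma\le1/\epsilon$, Assumption~\ref{ass:basic} holds with $\Delta=1$, and $\cM\le\Gamma\epsilon$. For small $\epsilon$ we have $n\ge C\log(2T)$. The reduction gives the lower bound $T\lfloor n/49\rfloor\ge c\,\Gamma\epsilon^{-3}$. \qed

\subsection{Proof of Theorem~\ref{thm:wdro-lower}}\label{app:lower2}

We use the reduction of Appendix~\ref{app:lower1} with $\Theta=\kappa\cD$. The label $i$ is uniform on $[n]$. Unless stated otherwise, the feature $a$ is independent of $i$ and uniform on $[0,1/2]$, so Assumption~\ref{ass:wdro}(iii) holds with $H=4$. Expressions in square brackets are evaluated at $(u,v)=\theta/\kappa$. In every case $n\ge c/\epsilon$, so $n\ge C\log(2T)$ for small $\epsilon$.

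\paragraph{Part (a).}
Take $\kappa=1$, $T=\lfloor c_3/\sigma\rfloor$, $n=\lfloor c_3/\sigma^2\rfloor$, and
\[
\ell(\theta,z;i)=\sigma\Bigl[h+\tfrac12\|v\|^2-\sqrt n\,v_i\tau_i+\tfrac12\tau_i^2\Bigr].
\]
The loss does not depend on $z$, so the adversary gains nothing by moving. Its average over $i$ is $\sigma F$ with $\Lambda(t)=t^2/2$. Its gradient has norm at most $C\sigma(\sqrt T+\sqrt n)$, its Hessian has norm at most $C\sigma\sqrt n$, and $|\sigma F|\le C\sigma T$. Assumption~\ref{ass:wdro} thus holds for small $c_3$. The resulting lower bound has order $Tn\asymp\epsilon^{-3}$.

\paragraph{Part (b).}
Take $\kappa$ and $T$ as in \eqref{eq:short}. Put
\[
w=\frac{1}{\lceil(\sigma\kappa)^{-1/p}\rceil},\qquad
n=\Bigl\lfloor\frac{c_3w^2}{\sigma^2}\Bigr\rfloor,\qquad
\ell(\theta,z;i)=\sigma\kappa\,\bigl[h+\cos(\pi z/w)\,\chi_i\bigr].
\]
The bounds on the $\theta$-derivatives and on the range of the objective follow as in Appendix~\ref{app:lower1}. The Lipschitz constant of $\nabla_\theta\ell$ in $z$ is at most $C\sigma\sqrt n/w$, which is at most $1$ for small $c_3$.

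The objective has the form required by the reduction, with
\[
\Lambda(t)=\EE_a\max_{z\in[0,1]}\Bigl\{t\cos(\pi z/w)-\frac{|z-a|^p}{\sigma\kappa}\Bigr\}.
\]
This function is convex and $1$-Lipschitz, and $\Lambda(0)=0$. Every $a$ lies between two consecutive multiples of $w$ in $[0,1]$. The cosine takes the values $1$ and $-1$ at these two points. Since $w^p\le\sigma\kappa$, it follows that $\Lambda(t)\ge|t|-1$, so $\Lambda$ is admissible. Finally, $w\asymp\epsilon^{2/p}$, and the lower bound has order $Tn\asymp\epsilon^{-4+4/p}$.

\paragraph{Part (c).}
Take $\kappa$ and $T$ as in \eqref{eq:short}, and $n=\lfloor c_3/\sigma^2\rfloor$ for a small $c_3$, which may depend on $\delta$. Assumption~\ref{ass:wdro} is checked as in part (b).

For $p=\infty$, use
\[
\ell(\theta,z;i)=\sigma\kappa\,\bigl[h+\cos(\pi z/\delta)\,\chi_i\bigr].
\]
The cosine takes both values $\pm1$ on $[a-\delta,a+\delta]$. Hence $\Lambda(t)=|t|$.

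For finite $p$, let $\varkappa(z)=0$ on $[0,1/2]$ and $\varkappa(z)=\sin(4\pi z)$ on $[1/2,1]$. Use
\begin{equation}\label{eq:flat}
\ell(\theta,z;i)=z^p+\sigma\kappa\,\bigl[h+\varkappa(z)\,\chi_i\bigr].
\end{equation}
When $p=1$, we have $z-|z-a|\le a$, with equality for all $z\ge1/2$. The inner maximum is therefore $a+\sigma\kappa[h+|\chi_i|]$, and again $\Lambda(t)=|t|$. In both cases the lower bound has order $Tn\asymp\epsilon^{-4}$.

\paragraph{Data without a density.}
For any finite $p$, use \eqref{eq:flat} with $a=0$ almost surely. The term $z^p$ cancels the transport cost, so $\Lambda(t)=|t|$ and the bound of part (c) applies. The case $p=\infty$ is already covered by part (c). \qed

\end{document}
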